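\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\calU}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\Tplus}{\mathcal T_{\geq 0}}
\newcommand{\tU}{U_\theta^\Omega}
\newcommand{\tX}{X_\theta^\Omega}
\newcommand{\tto}{\rightarrow_\theta}

\begin{document}

\title{Order intervals, converging inputs,\\ and a small-gain theorem for monotone RDS}
\author{Claude}
\date{Autonomous unpublished manuscript}
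\maketitle

\begin{abstract}
We derive the converging-input converging-state theorem of Marcondes de Freitas
and Sontag, and the small-gain theorem that they sketched, from one short
argument about order intervals. Both concern monotone random systems with a
continuous, tempered characteristic. We assume that the state is tempered at some
time from which the input has a tempered bound. The original statements lack
this assumption in whole or in part, and examples show that it cannot be omitted.
\end{abstract}

\section{Introduction}

\emph{Monotone systems with inputs and outputs} were introduced by Angeli and
Sontag~\cite{AS}. Much of their long-term behavior can be read from the
\emph{characteristic} $\K$, which sends a constant input to the steady state that
it produces. Converging inputs give converging states (the ``CICS'' property), and
bounded solutions of a negative feedback loop converge when the iterates of the
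steady-state gain do (the ``small-gain theorem''). Marcondes de Freitas and
Sontag~\cite{FS12} carried this theory over to random dynamical systems
(RDS)~\cite{Arnold,Chueshov}. The principal result for which they give a proof is
the Tempered CICS Theorem \cite[Theorem 4.2]{FS12}. They also outline a
small-gain theorem \cite[Section 5.2]{FS12}. These results were developed
further, under additional temperedness assumptions, in~\cite{FS13,FS15}.

The existing proofs rest on vector infima and suprema of tails of trajectories,
as does the deterministic theory in~\cite{ES}. One shows that these exist, are
measurable, and converge. For the small-gain theorem one then compares the
resulting lower and upper limits across $\K$, compares them again across the
output map, and combines the two comparisons. The most concise version known to
us is that of Jiang and Lv~\cite[Section 3]{JL}, for a class of equations with
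additive noise, where this takes five auxiliary results. A second route, suggested
in~\cite{FS12} following~\cite{ESS}, doubles the system and invokes a convergence
theorem for monotone RDS.

Here we never form those lower and upper limits. We prove instead that
\begin{equation}\label{eq:idea}
\text{input}\rightarrow[a,b]
\quad\Longrightarrow\quad
\text{state}\rightarrow[\K(a),\K(b)]
\end{equation}
for \emph{any} tempered $a$ and $b$, under the assumptions given in the abstract.
The proof follows one real number, the amount by which the input overshoots
$[a,b]$. The CICS theorem is the case $a=b$, and the small-gain theorem is
\eqref{eq:idea} repeated around the loop. No lattice operations, compactness, or
random sets are involved, so the same proof serves for every closed, solid, normal
cone in a separable normed space.

Several ingredients are inherited. Restarting a trajectory and comparing it with
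stationary inputs is the idea of~\cite{AS,FS12}. Implication \eqref{eq:idea} is
the counterpart of the inequality for lower and upper limits in~\cite{FS15} and
\cite[Lemma 3.3]{JL}, and bounds are iterated around the loop in~\cite{AS,ES,JL}.
Measuring vectors against an order unit is classical. Our contribution is the
shorter route, together with the exact condition under which the CICS conclusion
holds. A condition is needed because \cite[Theorem 4.2]{FS12} is false as printed
(Example~\ref{ex:cics}). Theorem~\ref{thm:cics} proves its conclusion in every
case in which that conclusion is true.

\section{RDS's with Inputs and Outputs}

We recall the definitions that we need from~\cite{FS12}. None of the results of
that paper is used.

\subsection{Spaces and Trajectories}

Let $\T$ be $\Z$ or $\R$, and let $\{\theta_t\}_{t\in\T}$ be a jointly measurable
group of measure preserving maps of a probability space $(\Omega,\F,\mathbb P)$.
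Equalities, inequalities, and limits of random quantities are understood
\emph{$\theta$-almost surely}: they hold on a $\theta$-invariant set of full
measure that does not depend on time. Each proof discards only countably many
exceptional sets.

The state space $X$ and the input space $U$ are separable normed spaces ordered by
closed convex cones. Each has a vector $e$ such that
\begin{equation}\label{eq:unit}
\|v\|\leq c\iff -ce\leq v\leq ce\,,\qquad c\geq0\,.
\end{equation}
The setting of \cite[Theorem 4.2]{FS12} is $\R^n$ with the orthant order, where
one takes the maximum norm and $e=(1,\dots,1)$. For any closed, solid, normal cone,
take $e$ in its interior and use the equivalent norm with unit ball $[-e,e]$.
Passing to an equivalent norm does not affect the results.

A \emph{process} is a jointly measurable map $(t,\omega)\mapsto q_t(\omega)$ on
$\Tplus\times\Omega$. Its \emph{pullback} is $\check q_t:=q_t\circ\theta_{-t}$. A
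random variable $a$ determines, $\theta$-almost surely, the
\emph{$\theta$-stationary} process $\bar a_t=a\circ\theta_t$. The
\emph{concatenation} $u\lozenge_\tau v$ equals $u_t$ for $t<\tau$ and
$v_{t-\tau}\circ\theta_\tau$ for $t\geq\tau$.

An \emph{RDS with inputs} (RDSI) has a set $\calU$ of $U$-valued processes, closed
under concatenation, and a flow
$\varphi\colon\Tplus\times\Omega\times X\times\calU\to X$. Of the axioms in
\cite[Definition 3.2]{FS12} we use the following four, whose labels we keep.
\begin{itemize}
\item[(I1)] For fixed $u$, the flow is jointly measurable in $(t,\omega,x)$.
\item[(I3)] $\varphi(0,\omega,x,u)=x$.
\item[(I4)] $\varphi(\tau+s,\omega,x,u\lozenge_\tau v)
 =\varphi(s,\theta_\tau\omega,\varphi(\tau,\omega,x,u),v)$.
\item[(I5)] $\varphi(t,\omega,x,u)=\varphi(t,\omega,x,v)$ whenever
 $u_s(\omega)=v_s(\omega)$ for almost every $s\in[0,t)$ (Lebesgue or counting
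 measure).
\end{itemize}
For a random variable $x$ in $X$, put
$\xi^{x,u}_t(\omega):=\varphi(t,\omega,x(\omega),u)$. We abbreviate
$\xi^{x,\bar a}$ to $\xi^{x,a}$.

\subsection{Input to State Characteristics}

A random variable $a$ is \emph{tempered} if
$\sup_{s\in\T}\|a(\theta_s\omega)\|\exp(-\gamma|s|)<\infty$ for all $\gamma>0$.
The tempered variables in $U$ and $X$ form vector spaces $\tU$ and $\tX$, and a
random variable whose norm has a tempered bound is tempered. \emph{Tempered
convergence}, written $p_t\tto p$, means that $p_t\to p$ and that
$\|p_t-p\|\leq r$ for all $t\geq t_0$, for some tempered $r$ and some nonrandom
$t_0$. \emph{Bounded} means $\theta$-almost surely bounded by a
constant.\footnote{This is our reading of ``essentially bounded''
in~\cite{FS12}. It makes bounded variables tempered in continuous time too, as
that paper requires.}

\begin{definition}[Characteristic]
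A map $\K\colon\tU\to\tX$ is a \emph{characteristic} of the RDSI if, for all
$a\in\tU$ and $x\in\tX$, we have $\bar a\in\calU$ and
$\check\xi^{x,a}_t\to\K(a)$. It is \emph{tempered} if this convergence is always
tempered, and \emph{bounded} if it is tempered whenever $x$ and $a$ are bounded.
It is \emph{continuous} if $\K(a_n)\to\K(a)$ for every sequence $a_n\tto a$ in
$\tU$.
\end{definition}

The continuity assumed in~\cite{FS12} is stronger, since it asks for tempered
convergence along nets.

The next lemma is immediate in discrete time. In continuous time it settles the
measurability of a supremum over an uncountable tail, a point that also arises in
the proof in~\cite{FS12}. For this we use the measurable projection theorem
\cite[Theorem III.23]{CV}: the projection onto $\Omega$ of a set in
$\mathcal B(\R)\otimes\F$ belongs to the $\mathbb P$-completion of $\F$.

\begin{lemma}\label{lem:tail}
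Let $\K$ be a continuous characteristic, and let $\delta\geq0$ be a real process
with $\delta_t\tto0$. For all large integers $n$ there are tempered
$\varepsilon_n$ such that $\delta_t\leq\varepsilon_n$ for $t\geq n$, and such that
$\K(a\pm\varepsilon_ne)\to\K(a)$ for every $a\in\tU$.
\end{lemma}

\begin{proof}
Set $\delta=0$ on the exceptional set. Then $s_n:=\sup_{t\geq n}\delta_t$
decreases to $0$, and has a tempered bound $r$ for large $n$. In discrete time,
take $\varepsilon_n:=s_n$.

In continuous time, $\{s_n>c\}$ is the projection of a jointly measurable set.
Hence there is a null set $N\in\F$ such that all
$s_n':=s_n\mathbf 1_{\Omega\setminus N}$ are $\F$-measurable. Take
$\varepsilon_n:=s_n'+r\mathbf 1_N$. By Tonelli's theorem, the invariant set of
those $\omega$ with $\int_\R\mathbf 1_N(\theta_t\omega)\,dt=0$ is measurable and
has full measure. So (I5) gives $\K(a\pm\varepsilon_ne)=\K(a\pm s_n'e)$, which
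tends to $\K(a)$ by continuity.
\end{proof}

\section{Monotone RDSI's}

Call an RDSI \emph{monotone} if $u\leq v$ implies $\xi^{x,u}\leq\xi^{x,v}$ for
every $x$. Monotonicity in $x$, also required in~\cite{FS12}, is not
needed.\footnote{In~\cite{FS12} the inputs being compared are ordered at every
$\omega$. This makes no difference in Lemma~\ref{lem:compare}. Stationary inputs
are prescribed only $\theta$-almost surely, so the two concatenations may be taken
equal to $u$ on the exceptional set.}

\begin{lemma}\label{lem:compare}
Consider a monotone RDSI with a characteristic, and let $a,b\in\tU$. If
$a\leq\check u_t\leq b$ for all $t\geq\tau$, then, with
$y:=\check\xi^{x,u}_\tau$,
\[
\check\xi^{y,a}_s\leq\check\xi^{x,u}_{\tau+s}\leq\check\xi^{y,b}_s\,,
\qquad s\geq0\,.
\]
\end{lemma}

\begin{proof}
The hypothesis says that $u\lozenge_\tau\bar a\leq u\leq u\lozenge_\tau\bar b$.
Evaluate the three ordered trajectories from $x$ at
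$(\tau+s,\theta_{-\tau-s}\omega)$. By (I4) the upper one equals
$\varphi(s,\theta_{-s}\omega,y(\theta_{-s}\omega),\bar b)
=\check\xi^{y,b}_s(\omega)$, and likewise for the lower one.
\end{proof}

\subsection{Convergence to an Order Interval}

Write $p_t\to[a,b]$ if, for $\theta$-almost every $\omega$ and every $c>0$,
\[
a(\omega)-ce\leq p_t(\omega)\leq b(\omega)+ce
\]
for all $t$ beyond a time that may depend on $\omega$ and $c$. Two properties
follow at once from \eqref{eq:unit}.
\begin{itemize}
\item[(P1)] $p_t\to[a,a]$ if and only if $p_t\to a$.
\item[(P2)] If $p_t\to[a_n,b_n]$ for each $n$, and $a_n\to a$, $b_n\to b$, then
 $p_t\to[a,b]$.
\end{itemize}

\begin{definition}\label{def:et}
A pair $(x,u)$ is \emph{eventually tempered} if there are a time $\tau$ and a
tempered $r$ such that $\check\xi^{x,u}_\tau$ is tempered and
$\|\check u_t\|\leq r$ for all $t\geq\tau$.
\end{definition}

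For instance, $\tau=0$ will do if $x$ is tempered and $\check u$ has a tempered
bound at all times.

\begin{proposition}\label{prop:main}
Consider a monotone RDSI with a continuous, tempered characteristic $\K$, and an
eventually tempered pair $(x,u)$.
\begin{itemize}
\item[{\rm(1)}] There are $t_1$ and a tempered $R$ with
 $\|\check\xi^{x,u}_t\|\leq R$ for all $t\geq t_1$.
\item[{\rm(2)}] If $a,b\in\tU$ and $\check u_t\to[a,b]$, then
 $\check\xi^{x,u}_t\to[\K(a),\K(b)]$.
\end{itemize}
\end{proposition}

\begin{proof}
(1) Take $\tau$ and $r$ from Definition~\ref{def:et}. Lemma~\ref{lem:compare}
places $\check\xi^{x,u}_{\tau+s}$ between $\check\xi^{y,-re}_s$ and
$\check\xi^{y,re}_s$, with $y$ tempered. Since $\K$ is tempered, these two have a
common tempered bound $R$ from some time on. Now use \eqref{eq:unit}.

(2) Define the overshoot
\[
\delta_t:=\min\{c\geq0:\ a-ce\leq\check u_t\leq b+ce\}\,.
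\]
Because the cone is closed, the minimum is attained and each set
$\{\delta\leq c\}$ is jointly measurable. By hypothesis $\delta_t\to0$, and
$\delta_t\leq r+\|a\|+\|b\|$ for $t\geq\tau$. With $\varepsilon_n$ from
Lemma~\ref{lem:tail},
\[
a-\varepsilon_ne\leq\check u_t\leq b+\varepsilon_ne\,,\qquad t\geq n\,.
\]
For large $n$ the state $\check\xi^{x,u}_n$ is tempered, by (1). So
Lemma~\ref{lem:compare} at time $n$ and the definition of $\K$ give
\[
\check\xi^{x,u}_t\to[\K(a-\varepsilon_ne),\,\K(b+\varepsilon_ne)]\,.
\]
Let $n\to\infty$ and apply (P2).
\end{proof}

\subsection{Converging Input to Converging State}

\begin{theorem}[Tempered CICS]\label{thm:cics}
Consider a monotone RDSI with a continuous, tempered characteristic $\K$. Let
$u\in\calU$ and $u_\infty\in\tU$ satisfy $\check u_t\tto u_\infty$, with the
tempered bound valid for $t\geq t_0$. Then, for a random initial state $x$,
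\[
\check\xi^{x,u}_t\tto\K(u_\infty)
\]
if and only if $\check\xi^{x,u}_\tau$ is tempered for some $\tau\geq t_0$. In
particular, if $t_0=0$, the convergence holds for every $x\in\tX$.
\end{theorem}

\begin{proof}
If there is such a $\tau$, then $(x,u)$ is eventually tempered.
Proposition~\ref{prop:main}(2) with $a=b=u_\infty$ gives convergence, by (P1), and
Proposition~\ref{prop:main}(1) makes it tempered. Conversely, tempered convergence
to a tempered limit forces $\check\xi^{x,u}_t$ to be tempered for all large $t$.
\end{proof}

The same argument yields \cite[Theorem 4.3]{FS12}, without its assumption that the
flow is bounded.

\begin{theorem}[Bounded CICS]
Consider a monotone RDSI with a continuous, bounded characteristic $\K$. If $x$,
$u$, and $u_\infty$ are bounded and $\check u_t\to u_\infty$, then
$\check\xi^{x,u}_t\tto\K(u_\infty)$.
\end{theorem}

\begin{proof}
Temperedness of $\K$ was used only in Proposition~\ref{prop:main}(1), for the
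state $y$ and the inputs $\pm re$. Take $\tau=0$ and $r$ constant, so that all
three are bounded.
\end{proof}

In \cite[Theorem 4.2]{FS12}, convergence is asserted for every tempered $x$,
whatever the value of $t_0$. The proof there applies the definition of $\K$ to a
restarted state that need not be tempered, and the assertion can indeed fail.

\begin{example}\label{ex:cics}
Let $\theta$ be the shift on $\Omega=(0,1)^\Z$ with product Lebesgue measure. Take
$X=U=\R$, admit all processes as inputs, and consider the monotone system
$\xi_{n+1}=\frac12\xi_n+u_n$. For tempered $x$ and $a$,
\[
\check\xi^{x,a}_n=2^{-n}x\circ\theta_{-n}+\sum_{j=1}^n2^{1-j}a\circ\theta_{-j}
\longrightarrow\K(a):=\sum_{j\geq1}2^{1-j}a\circ\theta_{-j}\,.
\]
Taking $\gamma<\log2$ in the definition of temperedness shows that $\K(a)$ is
tempered. Since $|\check\xi^{x,a}_n|\leq\K(|x|+|a|)$ for $n\geq1$, the
characteristic is tempered. By dominated convergence for series it is continuous,
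also in the stronger sense of~\cite{FS12}.

Now let $u_0(\omega):=2^{1/\omega_0}$ and $u_n:=0$ for $n\geq1$. Then
$\check u_n\tto0$, with $t_0=1$. However,
\[
\check\xi^{0,u}_n(\omega)=2^{\,1-n+1/\omega_{-n}}\geq2
\quad\text{whenever }\omega_{-n}\leq1/n\,.
\]
By the second Borel--Cantelli lemma this happens infinitely often, almost surely.
Thus $\check\xi^{0,u}_n$ does not converge to $\K(0)=0$.
\end{example}

\section{Small-Gain Theorem}

\subsection{Closing the Loop}

An \emph{output function} is a measurable map $h\colon\Omega\times X\to U$ that is
continuous in its second argument. It is \emph{monotone} if every $h(\omega,\cdot)$
preserves order, and \emph{anti-monotone} if every $h(\omega,\cdot)$ reverses it.
For a random state $z$, write $h(z)$ for $\omega\mapsto h(\omega,z(\omega))$. A
pair $(x,u)$ with $u\in\calU$ is a \emph{closed-loop solution} if
$u_t(\omega)=h(\theta_t\omega,\xi^{x,u}_t(\omega))$, or equivalently
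\[
\check u_t=h(\check\xi^{x,u}_t)\,,\qquad t\geq0\,.
\]
We argue with one solution at a time, so well-posedness need not be assumed.

\begin{definition}
The \emph{gain} is $G(a):=h(\K(a))$. The \emph{small-gain condition} holds if $G$
maps $\tU$ into itself and there is $u_\infty\in\tU$ such that the iterates
satisfy $G^j(a)\to u_\infty$ for every $a\in\tU$.
\end{definition}

\begin{theorem}[Small Gain]\label{thm:sg}
Consider a monotone RDSI with a continuous, tempered characteristic $\K$ and a
monotone or anti-monotone output function. Under the small-gain condition, every
eventually tempered closed-loop solution satisfies
\[
\check u_t\tto u_\infty\qquad\text{and}\qquad
\check\xi^{x,u}_t\tto\K(u_\infty)\,.
\]
\end{theorem}

\begin{proof}
Suppose that $\check u_t\to[a,b]$ with $a,b\in\tU$, and that $h$ is anti-monotone.
By Proposition~\ref{prop:main}(2), for $\theta$-almost every $\omega$ and each
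$c>0$ we eventually have
\[
h(\K(b)+ce)\leq h(\check\xi^{x,u}_t)=\check u_t\leq h(\K(a)-ce)\,.
\]
Letting $c=1/n\to0$, continuity of $h$ and (P2) give $\check u_t\to[G(b),G(a)]$.
For monotone $h$ we get $[G(a),G(b)]$ in the same way. In either case, starting
from $[-re,re]$ with $r$ as in Definition~\ref{def:et},
\[
\check u_t\to[G^{2j}(-re),\,G^{2j}(re)]\,,\qquad j\geq0\,.
\]
Both endpoints tend to $u_\infty$, so $\check u_t\to u_\infty$ by (P2) and (P1).
Since $\|\check u_t-u_\infty\|\leq r+\|u_\infty\|$ for $t\geq\tau$,
Theorem~\ref{thm:cics} completes the proof.
\end{proof}

The outline in~\cite{FS12} also phrases the hypothesis as the absence of points of
period two, subject to unspecified technical conditions. For outputs in $\R^k$
with a tempered bound, the deterministic reasoning (see~\cite{ES,Sontag}) carries
over.

\begin{corollary}
Consider a monotone RDSI with a continuous, tempered characteristic, where
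$U=\R^k$ has the orthant order. Let $h$ be a monotone or anti-monotone output
function with $\sup_{z\in X}\|h(\omega,z)\|\leq r(\omega)$ for some tempered $r$.
If $G^2$ has at most one fixed point in $\tU$, then it has exactly one, $u_\infty$,
and $\check\xi^{x,u}_t\tto\K(u_\infty)$ for every closed-loop solution with
$x\in\tX$.
\end{corollary}

\begin{proof}
The map $\K$ preserves order, because the system is monotone and the cone is
closed. Hence so does $G^2$. All values of $G$ lie between $-re$ and $re$, so
$G^{2j}(-re)$ increases, $G^{2j}(re)$ decreases, and both converge in the tempered
sense. By continuity of $\K$ and $h$ and the bound $r$, the map $G$ preserves
tempered convergence of sequences. Both limits are therefore fixed by $G^2$, and so
they have a common value $u_\infty$. For any $a\in\tU$, both $G^{2j+1}(a)$ and
$G^{2j+2}(a)$ lie between $G^{2j}(-re)$ and $G^{2j}(re)$. Thus the small-gain
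condition holds, and Theorem~\ref{thm:sg} applies with $\tau=0$.
\end{proof}

\subsection{Discussion}

\begin{remark}
Suppose, in Theorem~\ref{thm:sg}, that $x$ is tempered, that $h$ has a tempered
bound $r$, and that $\calU$ contains all output trajectories, as in
\cite[Section 5.1]{FS12}. Then the CICS theorem alone suffices, by the classical
device of iterating upper and lower solutions. Let $Hv$ be the output trajectory
from $x$ under the input $v$. Since $Hu=u$ and $H^2$ preserves order,
\[
H^{2j}(-\bar re)\leq u\leq H^{2j}(\bar re)\,,\qquad j\geq0\,.
\]
The outer terms are outputs of cascades of $2j$ copies of the open-loop system. By
Theorem~\ref{thm:cics} with $t_0=0$ and continuity of $h$, applied $2j$ times,
their pullbacks converge to $G^{2j}(-re)$ and $G^{2j}(re)$. Letting $j\to\infty$
gives $\check u_t\to u_\infty$.
\end{remark}

Finally, the growth assumption in Theorem~\ref{thm:sg} cannot be omitted, even
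for deterministic systems.

\begin{example}
Let $\Omega$ be a single point, $X=U=\R^3$, and $\xi_{n+1}=\frac12\xi_n+u_n$, so
that $\K(a)=2a$. With $z^\pm:=\max\{\pm z,0\}$, the output
\[
h(p,q,z):=\bigl(0,\;0,\;q^-(z^-)^2-p^+(z^+)^2\bigr)
\]
is continuous and anti-monotone. We have $G^2=0$, so the small-gain condition
holds. The closed-loop solution from $(1,-1,3)$ is $(2^{-n},-2^{-n},z_n)$, where
$z_{n+1}=z_n(\frac12-2^{-n}|z_n|)$. By induction $|z_n|\geq3\cdot2^n$, so this
solution diverges.
\end{example}

\end{document}
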